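# Quantized adaptive consensus: the exact cost of weak data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case error of the adaptive consensus controller of Choi and Jang, which combines concurrent learning with uniformly quantized communication. Let $\sigma$ be the quantization level and $\mu$ the smallest eigenvalue of the stored data matrices, which are kept fixed. We consider any stabilizable pair $(A,B)$ with $B\ne0$, any connected undirected graph with at least two agents, and any coupling gain above the usual threshold. We prove that the ultimate consensus error, maximized over regressors and Krasovskii solutions, has the exact order
$$\sigma\,\mu^{-\frac{s+2}{2s+2}}\qquad(\mu\to0).$$
Here $s=0$ stands for continuous regressors with a given bound, and $s>0$ for regressors that depend on time alone and have a given $C^s$ bound. The exponent always exceeds $1/2$. Hence the estimate $O(\sigma/\sqrt\mu)$ derived by Choi and Jang is false, although their qualitative $O(\sigma)$ theorem holds. Without stored data, the worst-case error grows like $\sigma t^{(s+2)/(2s+2)}$. For small fixed $\mu>0$, regressors of arbitrarily slow unbounded growth can make the error unbounded.

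## 1. Introduction

Agents that must agree on a common state often face two difficulties together: part of their dynamics is unknown, and their messages are quantized. The first is commonly handled by adaptation, and the second by treating the quantization error as a small disturbance.

The work [MRS] obtained asymptotic consensus for linear agents with matched parametric uncertainty. Choi and Jang [ChJ] added the concurrent learning term of [CJ], which reuses stored data, and obtained an exponential rate. For a uniform quantizer of level $\sigma$, they stated that consensus is reached up to an error $O(\sigma)$. Their proof ends with an ultimate bound $C\sigma/\sqrt\mu$, where $\mu$ measures the richness of the data and $C$ does not depend on the regressors. Concurrent learning is intended for poorly excited systems, so the dependence on small $\mu$ matters.

Our goal is to find this dependence exactly. Put
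$$\gamma=\frac{s+2}{2s+2}=\frac12+\frac1{2s+2}.$$
Under Assumption 1 below, and for fixed data with small $\mu$, we prove matching upper and lower bounds of the following orders.

| Regressors | Ultimate error | Root mean square error | Growth when $\mu=0$ |
|---|---|---|---|
| bounded, continuous | $\sigma\mu^{-1}$ | $\sigma\mu^{-1/2}$ | $\sigma t$ |
| bounded, Lipschitz, time only | $\sigma\mu^{-3/4}$ | $\sigma\mu^{-1/4}$ | $\sigma t^{3/4}$ |
| bounded in $C^s$, time only | $\sigma\mu^{-\gamma}$ | $\sigma\mu^{1/2-\gamma}$ | $\sigma t^{\gamma}$ |

The lower bounds hold on every network satisfying the assumption. The solutions that attain them start at exact consensus, with parameter error $O(\sigma)$.

The mechanism is that an agent moving inside one quantization cell is invisible to its neighbors, while it still sees them. If a neighbor oscillates with large amplitude, a small motion of the right phase feeds energy into the first agent's parameter error, at little cost to the neighbor. When the agents take turns, they all gain. The smoothness of the regressors limits the speed of this process, and so determines $\gamma$.

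Parameter drift and bursting under perturbations are classical [E, A, RVAS]. So is their treatment by leakage [IK], which the data term resembles in error coordinates. The closest lower bounds we know are those of Tsakalis [T], who constructed bursting scenarios for a wide class of estimators under perturbations and insufficient excitation. Our plan of letting the parameters drift and then provoking a burst comes from this literature. In our problem, however, the data condition holds when $\mu>0$, and there is no disturbance to choose, because the quantization error is a function of the state. We know of no earlier sharp bound in terms of $\mu$ for this problem, or of an exponent of this kind governed by the smoothness of the regressor.

For quantized consensus without adaptation, we refer to [CDF] for integrators and to [ZZHW] for linear and Lipschitz agents. The work [DJ] treats passive agents with quantized relative measurements, and points out the value of using the same quantized number at both ends of an edge. Our construction exploits the different situation in [ChJ], where each state is quantized before differences are formed.

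Section 2 gives the setting and the two main theorems, and Section 3 proves them. Section 4 treats large and unbounded regressors. Section 5 gives examples with state-dependent regressors and a comparison with another update law.

## 2. Preliminaries

### 2.1. Graph theory

We consider a connected undirected graph on $n\ge2$ vertices, with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Its degrees are $d_i=\sum_ja_{ij}$, its Laplacian is $\mathcal L$, and $\lambda_2$ is the smallest positive eigenvalue of $\mathcal L$. With $\Pi=I_n-\frac1n\mathbf 1\mathbf 1^T$, the consensus error of $x=(x_1,\dots,x_n)$ is $e=(\Pi\otimes I_p)x$. Norms are Euclidean norms or the induced matrix norms.

### 2.2. Problem statement

The agents are
$$\dot x_i=Ax_i+B\big(u_i+\Phi_i(t,x_i)\theta_i\big),$$
where $x_i\in\mathbb R^p$, $u_i\in\mathbb R^q$, the regressor $\Phi_i$ is continuous, and $\theta_i\in\mathbb R^m$ is unknown. The coupling gain is denoted by $\alpha$.

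**Assumption 1.** The pair $(A,B)$ is stabilizable, $B\neq0$, and $\alpha\ge1/(2\lambda_2)$.

This assumption is in force throughout. We call $(A,B,\mathcal L,\alpha)$ the *network*, and let $P>0$ solve
$$A^TP+PA-PBB^TP+I_p=0.$$
Each agent stores $r$ values of its regressor, recorded at times $t_{il}\le0$. They define the constant matrix
$$\Omega_i=\sum_{l=1}^r\Phi_i(t_{il},x_{il})^T\Phi_i(t_{il},x_{il}).$$

**Condition 1.** For some $\mu\in[0,1]$, we have $\Omega_i\ge\mu I_m$ for all $i$.

The rank condition of [ChJ] corresponds to $\mu>0$. We allow $\mu=0$ in order to include the controller without stored data.

For $M>0$, let $\mathcal R_0(M)$ be the class of continuous $\Phi(t,x)$ with $|\Phi|\le M$. These are the regressors of [ChJ]. For $s>0$, put $k=\lceil s\rceil-1$ and let $\mathcal R_s(M)$ consist of the functions $\Phi(t)$ on $\mathbb R$ with
$$|\Phi^{(j)}(t)|\le M\quad(0\le j\le k),\qquad|\Phi^{(k)}(t)-\Phi^{(k)}(t')|\le M|t-t'|^{s-k}.$$

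### 2.3. Quantized communication

The quantizer $Q(a)=\sigma\lfloor a/\sigma+1/2\rfloor$ acts on each coordinate. Write $\tilde\theta_i=\hat\theta_i-\theta_i$. The control of [ChJ] is $u_i=-\alpha y_i-\Phi_i\hat\theta_i$, and the closed loop is
$$
\begin{aligned}
\dot x_i&=Ax_i-\alpha By_i-B\Phi_i\tilde\theta_i,\\
\dot{\tilde\theta}_i&=\Phi_i^Ty_i-\Omega_i\tilde\theta_i,\qquad y_i=B^TP\sum_ja_{ij}(\nu_i-\nu_j),
\end{aligned}\tag{2.1}
$$
with $\nu_i=Q(x_i)$. As in [ChJ], solutions are understood in the Krasovskii sense. Thus $(x,\tilde\theta)$ is locally absolutely continuous, and (2.1) holds almost everywhere for a measurable $\nu$ with $Q(x-)\le\nu\le Q(x+)$ in each coordinate. For bounded regressors the right side grows at most linearly, so solutions exist for all $t\ge0$.

Put
$$T(t)=\min\{1+t,\,1/\mu\},\qquad 1/0=\infty.$$

**Theorem 2.1 (Upper bound).** *Let $s\ge0$ and $M>0$. There are $c,C>0$, depending only on the network and on $s,M,r$, such that the following holds. If $\Phi_i\in\mathcal R_s(M)$ and Condition 1 holds, then every solution of (2.1) satisfies*
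$$|e(t)|+|\tilde\theta(t)|\le C\exp(-c\mu t)\big(|e(0)|+|\tilde\theta(0)|\big)+C\sigma T(t)^\gamma.$$
*If $\mu>0$, then also*
$$\limsup_{t\to\infty}\frac1t\int_0^t|e|^2\le C\sigma^2\mu^{-1/(s+1)}.$$

**Theorem 2.2 (Lower bound).** *Let $s\ge0$ and $M>0$. There are $c,C,\mu_0>0$, depending only on the network and on $s,M$, such that the following holds. For every $m\ge1$ and $\mu\in[0,\mu_0]$, there are $C^\infty$ regressors $\Phi_i(t)$ in $\mathcal R_s(M)$ and $r=m$ stored values with $\Omega_i=\mu I_m$, for which (2.1) has, for every $\sigma>0$, a solution with*
$$x(0)=0,\qquad|\tilde\theta(0)|\le C\sigma,$$
*and, for all $t\ge0$,*
$$\min_i|\tilde\theta_i(t)|\ge c\sigma T(t)^\gamma,\qquad\max_{t\le t'\le t+CT(t)}|e(t')|\ge c\sigma T(t)^\gamma.$$
*If $\mu>0$, this solution also satisfies*
$$\liminf_{t\to\infty}\frac1t\int_0^t|e|^2\ge c\sigma^2\mu^{-1/(s+1)}.$$

## 3. Main results

We use the notation
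$$\mathcal B=I_n\otimes B,\qquad\mathcal D=\alpha\mathcal L\otimes BB^TP,\qquad\mathcal A=I_n\otimes A-\mathcal D.$$
With $w_i=-\Phi_i\tilde\theta_i$ and $v=\nu-x$, the state equation becomes
$$\dot x=\mathcal Ax+\mathcal Bw-\mathcal Dv,\qquad|v|\le\sigma\sqrt{np}/2.\tag{3.1}$$
Unnumbered constants $c,C$ may change from line to line.

### 3.1. The upper bound

Consider
$$V=x^T(\mathcal L\otimes P)x+|\tilde\theta|^2,$$
which is comparable to $|e|^2+|\tilde\theta|^2$. Let $\Omega$ and $\Phi$ be the block diagonal matrices formed from $\Omega_i$ and $\Phi_i$. The Riccati equation gives
$$
\begin{aligned}
\dot V={}&-x^T\big[\mathcal L\otimes I_p+(2\alpha\mathcal L^2-\mathcal L)\otimes PBB^TP\big]x-2\tilde\theta^T\Omega\tilde\theta\\
&-2\alpha x^T(\mathcal L^2\otimes PBB^TP)v-2w^T(\mathcal L\otimes B^TP)v.
\end{aligned}\tag{3.2}
$$
The last term is missing from [ChJ, (4.15)]. This omission leads to the bound [ChJ, (4.23)], which Theorem 2.2 contradicts.

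Put $f=(\Pi\otimes B)w$. Since $\Pi\mathcal L=\mathcal L$, the last term of (3.2) equals $-2f^T(\mathcal L\otimes P)v$. Also $2\alpha\mathcal L^2\ge\mathcal L$. Hence
$$\dot V\le-\lambda_2|e|^2-2\mu|\tilde\theta|^2+C\sigma(|e|+|f|),\tag{3.3}$$
with $C$ depending only on the network. The next lemma shows that a large and smooth $f$ must produce a consensus error, and hence dissipation.

**Lemma 3.1.** *Under the hypotheses of Theorem 2.1, every interval $I\subset[0,\infty)$ of length $h\le1$ satisfies*
$$\int_I|f|\le C\Big(h^{-1}\int_I|e|+\sigma h+h^s\int_I|\tilde\theta|\Big).$$

*Proof.* For $s=0$ this follows from $|f|\le C|\tilde\theta|$. For $s>0$ we use an interpolation argument of Landau–Kolmogorov type.

Let $t_*$ minimize $|\tilde\theta|$ on $I$, and put $E=\int_I(|e|+\sigma)$. Since $|\Omega|\le rM^2$ and $|y|\le C(|e|+\sigma)$, variation of constants gives
$$\big|\tilde\theta(t)-\exp(-\Omega(t-t_*))\tilde\theta(t_*)\big|\le CE\qquad(t\in I).$$
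Let $\pi$ be the Taylor polynomial of degree $k$ at $t_*$ of the function
$$-(\Pi\otimes B)\Phi(t)\exp(-\Omega(t-t_*))\tilde\theta(t_*).$$
Then $|f-\pi|\le C(h^s|\tilde\theta(t_*)|+E)$ on $I$.

Let $F$ be the primitive of $\pi$ with $F(t_*)=e(t_*)$. By (3.1), $|\dot e-f|\le C(|e|+\sigma)$. Therefore
$$|e-F|\le C(h^{s+1}|\tilde\theta(t_*)|+E)\quad\text{on }I.$$
Equivalence of norms on polynomials of degree at most $k+1$, together with scaling, gives $\int_I|\pi|\le Ch^{-1}\int_I|F|$. Consequently
$$\int_I|f|\le C\Big(h^{-1}\int_I|e|+h^{s+1}|\tilde\theta(t_*)|+E\Big).$$
It remains to use $h|\tilde\theta(t_*)|\le\int_I|\tilde\theta|$ and $h\le1$. ∎

*Proof of Theorem 2.1.* By (3.3), $\dot V\le C\sigma\sqrt V$. Hence
$$\sqrt{V(t_2)}\le\sqrt{V(t_1)}+C\sigma(t_2-t_1)\qquad(t_1\le t_2).\tag{3.4}$$
Let $0<h\le1$ and $t_2-t_1\ge h$. Divide $[t_1,t_2]$ into intervals with lengths in $[h/2,h]$. Then (3.3), Lemma 3.1 and Young's inequality give
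$$V(t_2)-V(t_1)\le\int_{t_1}^{t_2}\Big(-\frac{\lambda_2}2|e|^2-2\mu|\tilde\theta|^2+C\sigma^2h^{-2}+C\sigma h^s|\tilde\theta|\Big).\tag{3.5}$$

Suppose first that $\mu t<1$. Let $S$ be the maximum of $\sqrt V$ on $[0,t]$, attained at $t_2$. If $t_2\le1$, the required bound follows from (3.4). Otherwise apply (3.5) on $[0,t_2]$ with $h=t^{-1/(2s+2)}$ to get
$$S^2\le V(0)+C\sigma^2t^{2\gamma}+C\sigma t^\gamma S.$$
Thus $S\le C(\sqrt{V(0)}+\sigma t^\gamma)$. This suffices, because $t\le T(t)$ and $\mu t<1$.

Now suppose that $\mu t\ge1$. Choose $h$ between $\frac12\mu^{1/(2s+2)}$ and $\mu^{1/(2s+2)}$ so that $t/h$ is an integer. Put $D=\sigma^2\mu^{-1/(s+1)}$. Applying Young's inequality to the last term of (3.5), we obtain
$$V(t_2)-V(t_1)\le\int_{t_1}^{t_2}\Big(-\frac{\lambda_2}2|e|^2-\mu|\tilde\theta|^2+CD\Big).\tag{3.6}$$
Taking $[t_1,t_2]=[0,t]$ proves the mean square bound.

Finally, put $V_j=V(jh)$. By (3.4), $V\ge V_{j+1}/2-C\sigma^2$ on $[jh,(j+1)h]$. The integrand in (3.6) is at most $-c\mu V+CD$, so
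$$(1+c\mu h)V_{j+1}\le V_j+CDh.$$
Iteration gives $V(t)\le\exp(-c\mu t)V(0)+CD/\mu$. Since $D/\mu=\sigma^2\mu^{-2\gamma}$, the theorem follows. ∎

### 3.2. The lower bound

Our regressors will depend only on time. Multiplication by $\sigma$ then maps solutions with quantization level $1$ to solutions with level $\sigma$, so we take $\sigma=1$.

Fix a unit vector $b$ with $\beta=Bb\ne0$. Let $\psi(\eta)$ be a positive multiple of $\exp(-1/(\eta(1-\eta)))$ on $(0,1)$ and zero elsewhere, scaled so that $|\beta|\psi\le1/4$. Since $\psi''/\psi$ is a nonzero rational function, $[0,1]$ splits into finitely many intervals on which $\psi'$ is monotone.

We first arrange the data. Set $\Phi_i=0$ for $t\le-m$. For $1\le l\le m$ and $t\in[-l,1-l]$, let the $l$-th column of $\Phi_i(t)$ be
$$\sqrt\mu\,b\,\psi(t+l)/\psi(1/2),$$
and let the other columns vanish. Recording at the times $1/2-l$ gives $\Omega_i=\mu I_m$.

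For $t\ge0$, only the first column $\varphi_i$ of $\Phi_i$ will be nonzero, and $\tilde\theta_i=(z_i,0,\dots,0)^T$. The closed loop is then (3.1) together with
$$w_i=-z_i\varphi_i,\qquad\dot z_i=\varphi_i^Ty_i-\mu z_i.\tag{3.7}$$
In the next three lemmas, the constants depend only on the network, and on the order of differentiation where one appears.

We now describe the motion that feeds the parameter errors. Let $0<\tau\le1$, let $N$ be a positive multiple of $n$, and put $h=\tau/N$. Divide $[0,\tau]$ into $N$ slots $[jh,(j+1)h]$, and assign them cyclically to the agents. On a slot of agent $a$, put $\eta=t/h-j$ and
$$\xi_a(t)=N\psi'(\eta)b,\qquad\xi_i(t)=\psi(\eta)b\quad(i\ne a).$$
Extended by zero, $\xi$ is smooth on $\mathbb R$. Along a solution, define
$$W_i(t)=-\int_0^t\dot\xi_i^Ty_i.$$

**Lemma 3.2.** *There are $\tau\in(0,1]$, $N_0\ge2$ and $c_0,C>0$ such that the following holds for $N\ge N_0$. Let $g_i$ be absolutely continuous on $[0,t_1]\subset[0,\tau]$, with $g_i(0)=1$ and $|\dot g_i|\le1/N$. Let $x$ solve (3.1) with $x(0)=0$ and $w_i=g_i\dot\xi_i$. Then $|x-\mathcal B\xi|\le1/8$ on $[0,t_1]$. If $t_1=\tau$, then for every $i$,*
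$$W_i(\tau)\ge c_0N^2,\qquad\max_{[0,\tau]}|W_i|\le CN^2,\qquad\int_0^\tau|e|^2\ge c_0N^2.$$

*Proof.* Until $\tau$ is fixed, all constants are independent of $\tau$ and $N$. Let $G=\operatorname{diag}(g_i)\otimes I_q$. On a slot of agent $a$, put $\chi_a=\tau\psi(\eta)b$ and $\chi_i=0$ for $i\ne a$. Then $\dot\chi_a=\xi_a$ on that slot, and
$$|\chi|+|(G-I)\xi|\le C\tau,\qquad|\xi-\dot\chi|+|\dot G\xi|\le C.$$
The function $\zeta=x-\mathcal BG\xi-\mathcal A\mathcal B\chi$ vanishes at $0$ and satisfies
$$\dot\zeta=\mathcal A\zeta+\mathcal A\mathcal B(G\xi-\dot\chi)+\mathcal A^2\mathcal B\chi-\mathcal B\dot G\xi-\mathcal Dv.$$
All forcing terms are bounded by $C$. Hence $|\zeta|\le C\tau$, and
$$|x-\mathcal B\xi|\le C_1\tau.\tag{3.8}$$
We require $C_1\tau\le1/8$.

Let $t_1=\tau$, and consider a slot of agent $a$. For $i\ne a$ we have $|x_i|\le3/8$, so $\nu_i=0$. Therefore
$$y_i=\mathcal L_{ia}B^TP\nu_a\quad\text{for all }i,\qquad|\nu_a-N\psi'\beta|\le C.$$
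For $i\ne a$, the increment of $W_i$ over this slot is
$$a_{ia}\int_0^1\psi'\,\beta^TP\nu_a\,d\eta=a_{ia}\big(\kappa N+O(1)\big),\qquad\kappa=\beta^TP\beta\int_0^1(\psi')^2>0.\tag{3.9}$$
The increment of $W_a$ is
$$-d_a\int_0^1N\psi''\,\beta^TP\nu_a\,d\eta.\tag{3.10}$$
If $\nu_a$ is replaced by $Q(N\psi'\beta)$, this integral vanishes. Indeed, substitute $R=N\psi'(\eta)$ on each interval of monotonicity. The resulting increments of a primitive of $R\mapsto\beta^TPQ(R\beta)$ sum to zero, because $\psi'(0)=\psi'(1)=0$.

We estimate the error of this replacement. By (3.8), the $l$-th coordinates of $\nu_a$ and $Q(R\beta)$ differ by at most $1$. They agree unless $R\beta_l$ lies within $C_1\tau$ of $\frac12+\mathbb Z$. This never happens if $\beta_l=0$. If $\beta_l\ne0$, the exceptional values with $|R|\le N\max|\psi'|$ have measure at most $C\tau N$. The same substitution therefore bounds the absolute value of (3.10) by $C_2d_a\tau N$.

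Each agent has $N/n$ slots. Summing the increments gives
$$W_i(\tau)\ge\frac Nn\,d_i\big(\kappa N-C-C_2\tau N\big).$$
Fix $\tau$ so that also $C_2\tau\le\kappa/2$, and then take $N_0$ large. This proves the lower bound for $W_i(\tau)$.

A complete slot changes $W_i$ by $O(N)$. A part of a slot changes it by $O(N^2)$, since there $|y|\le CN$ and $\int|\dot\xi|\le CN$. This gives the bound for $\max|W_i|$.

Finally, on a slot of agent $a$ and for $i\ne a$,
$$\sqrt2\,|e|\ge|x_a-x_i|\ge N|\psi'||\beta|-1/2.$$
The last assertion follows after increasing $N_0$ and decreasing $c_0$. ∎

From now on $\tau$ is fixed. We next realize this motion in the closed loop.

**Lemma 3.3 (Charging).** *There is $C_3$ such that the following holds. Suppose that $N\ge N_0$, $x(0)=0$, $z_i(0)\ge C_3N^2$ for all $i$, and $\mu\le1/(4N)$. Then there are smooth $\varphi_i$ supported in $[0,\tau]$, with*
$$|\varphi_i^{(j)}|\le C(j)N^{2+j}/z_i(0)\qquad(j\ge0),$$
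*and a solution on $[0,\tau]$ with $z_i\ge z_i(0)/2$ and*
$$|x(\tau)|\le1,\qquad z_i(\tau)^2\ge(1-4\mu)z_i(0)^2+c_0N^2,\qquad\int_0^\tau|e|^2\ge c_0N^2.\tag{3.11}$$

*Proof.* Take $\varphi_i=-\dot\xi_i/z_i(0)$, which has the stated derivative bounds, and take any solution. With $g_i=z_i/z_i(0)$, we have
$$w_i=g_i\dot\xi_i,\qquad\dot g_i=-\dot\xi_i^Ty_i/z_i(0)^2-\mu g_i.$$
As long as $|x-\mathcal B\xi|\le1$ and all $|g_i|\le2$,
$$|\dot g_i|\le CN^3/z_i(0)^2+2\mu\le1/N,$$
provided $C_3$ is large. Then $|g_i-1|\le1/2$, and Lemma 3.2 gives $|x-\mathcal B\xi|\le1/8$. By continuity, these bounds hold on all of $[0,\tau]$.

Integration now gives $g_i(\tau)\ge1+c_0N^2/z_i(0)^2-2\mu$. The inequality $g^2\ge2g-1$ and Lemma 3.2 yield (3.11). ∎

The next lemma serves both to return the state to the origin and to create bursts. Its proof is a fixed point argument of the kind used for perturbed controllable systems in [L].

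Let $\mathcal X$ be the $n$-fold product of the controllable subspace of $(A,B)$. Solutions starting in $\mathcal X$ stay there, because $\dot x-(I_n\otimes A)x$ lies in the range of $\mathcal B$.

**Lemma 3.4 (Steering).** *There are $c_1,\mu_1,C>0$ such that the following holds. Suppose that $\mu\le\mu_1$, that $x(0),x^1\in\mathcal X$, and that*
$$\max\{1,|x(0)|,|x^1|\}\le\rho\le c_1\min_iz_i(0).$$
*Then there are smooth $\varphi_i$ supported in $[0,1]$, with $|\varphi_i^{(j)}|\le C(j)\rho/z_i(0)$ for all $j\ge0$, and a solution on $[0,1]$ with $z_i\ge z_i(0)/2$ and*
$$x(1)=x^1,\qquad z_i(1)^2\ge(1-4\mu)z_i(0)^2-C\rho^2.$$

*Proof.* The matrix $\mathcal A$ is obtained from $I_n\otimes A$ by state feedback through $\mathcal B$. Hence the reachable space of $(\mathcal A,\mathcal B)$ is $\mathcal X$. By density and finite dimensionality, there is a linear map $\zeta\mapsto\omega^\zeta$ from $\mathcal X$ to $C_c^\infty((0,1);\mathbb R^{nq})$ with
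$$\int_0^1\exp(\mathcal A(1-t))\mathcal B\omega^\zeta(t)\,dt=\zeta.$$

For the moment, replace $Q$ by its average $Q_\epsilon$ over intervals of radius $\epsilon$. This function is Lipschitz, and $|Q_\epsilon(a)-a|\le1/2$. Let $\Lambda\ge1$ and $|\zeta|\le\Lambda\rho$, and take $\varphi_i=-\omega_i^\zeta/z_i(0)$. The solution is unique and depends continuously on $\zeta$.

Put $g_i=z_i/z_i(0)$, so that $w_i=g_i\omega_i^\zeta$. As long as all $|g_i|\le2$, equation (3.1) gives $|x|+|y|\le C\Lambda\rho$. Hence
$$|\dot g_i|\le C\Lambda^2\rho^2/z_i(0)^2+2\mu\le\Delta:=C\Lambda^2c_1^2+2\mu_1.\tag{3.12}$$
If $\Delta\le1/2$, these bounds persist on $[0,1]$, and $|g_i-1|\le\Delta$. Variation of constants then gives
$$x(1)=\zeta+Y(\zeta),\qquad Y(\zeta)\in\mathcal X,\qquad|Y(\zeta)|\le C_4\rho(1+\Lambda\Delta),$$
where $C_4$ is independent of $\Lambda$ and $\epsilon$.

Choose $\Lambda=1+2C_4$, and then $c_1,\mu_1$ so that $\Delta\le1/(2\Lambda)$. The map $\zeta\mapsto x^1-Y(\zeta)$ sends the ball of radius $\Lambda\rho$ in $\mathcal X$ into itself. By Brouwer's theorem it has a fixed point $\zeta_\epsilon$, and the corresponding solution satisfies $x^\epsilon(1)=x^1$.

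All bounds are uniform in $\epsilon$. Along a sequence $\epsilon\to0$, the points $\zeta_\epsilon$ converge, the solutions converge uniformly by the Arzelà–Ascoli theorem, and $Q_\epsilon(x^\epsilon)$ converges weakly in $L^2$ to some $\nu$. For each $\epsilon'>0$, we eventually have
$$Q(x-\epsilon')\le Q_\epsilon(x^\epsilon)\le Q(x+\epsilon')$$
in every coordinate. Thus $Q(x-)\le\nu\le Q(x+)$ almost everywhere. Passing to the limit in the integral equations, we obtain a Krasovskii solution with $x(1)=x^1$. The bounds for $z_i$ follow from (3.12) and $g^2\ge2g-1$. ∎

*Proof of Theorem 2.2.* We choose small constants $\delta_1,\delta_2,\delta_3$, then a large $\ell_0$, and finally a small $\mu_0\le\min\{\mu_1,1/16\}$, in this order. Call a level $\ell$ *admissible* if
$$\ell\ge\ell_0,\qquad\mu\ell^{1/\gamma}\le\delta_3.$$
We take $\mu_0$ so small that $\ell_0$ is admissible. For an admissible $\ell$, choose a multiple $N\ge N_0$ of $n$ with
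$$\tfrac12\delta_1\ell^{1/(s+2)}\le N\le\delta_1\ell^{1/(s+2)}.$$
Since $1/\gamma=2-2/(s+2)\ge1$, our choices give
$$\ell\ge C_3N^2,\qquad\mu\le\frac1{4N},\qquad\mu\ell^2\le\frac{4\delta_3}{\delta_1^2}N^2.\tag{3.13}$$

*Step 1: one round.* Suppose that $x=0$ and all $z_i\ge Z$, where $\ell\le Z\le4\ell$. Apply Lemma 3.3, and then Lemma 3.4 with $\rho=1$ and $x^1=0$. This takes time $1+\tau$, and $z_i\ge\ell/4$ throughout. At the end, $x=0$ and
$$z_i^2\ge Z^2-128\mu\ell^2+\tfrac12c_0N^2-C\ge Z^2+\tfrac14c_0N^2.\tag{3.14}$$
The last inequality follows from (3.13) when $\delta_3$ is small and $\ell_0$ is large.

*Step 2: one stage.* A stage at level $\ell$ starts with $x=0$ and all $z_i\ge\ell$. It begins with $\lceil60\ell^2/(c_0N^2)\rceil$ rounds. By (3.14), all $z_i\ge4\ell$ afterwards.

We then apply Lemma 3.4 twice with $\rho=\delta_2\ell$, first to reach $(\rho\beta/|\beta|,0,\dots,0)$ and then to return to $0$. For small $\delta_2$, after each of these two steps we have
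$$z_i^2\ge16(1-8\mu)\ell^2-2C\delta_2^2\ell^2\ge4\ell^2,$$
so both applications are allowed. At the time between them, $|e|\ge\delta_2\ell/2$. The stage ends with $x=0$ and all $z_i\ge2\ell$. Its duration is comparable to $\ell^2/N^2$, and hence to $\ell^{1/\gamma}$.

Start from $x(0)=0$ and $z_i(0)=\ell_0$ with a stage at level $\ell_0$. After a stage at level $\ell$, use level $2\ell$ if it is admissible, and otherwise repeat level $\ell$. This defines smooth regressors and a solution for all $t\ge0$.

*Step 3: regularity.* Each regressor is a locally finite sum of smooth pieces whose supports have disjoint interiors. Every piece $F$ satisfies
$$|F^{(j)}|\le\tfrac14MK^{j-s}\qquad(0\le j\le\lceil s\rceil)$$
for some $K\ge1$. For a charging piece, take $K=N$ and use $N^{s+2}/\ell\le\delta_1^{s+2}$. For the other pieces, take $K=1$ and use the smallness of $1/\ell_0$, $\delta_2$ or $\mu_0$.

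This settles the case $s=0$, and gives the required derivative bounds for $s>0$. For $s>0$ we also have
$$|F^{(k)}(t)-F^{(k)}(t')|\le\tfrac14MK^{k-s}\min\{2,K|t-t'|\}\le\tfrac12M|t-t'|^{s-k}.$$
At most two pieces contribute at a given pair of times. Hence $\Phi_i\in\mathcal R_s(M)$.

*Step 4: size of the errors.* Let $\ell$ be the level in use at time $t$. We claim that
$$cT(t)\le\ell^{1/\gamma}\le CT(t).\tag{3.15}$$
If $2\ell$ is not admissible, then $\ell^{1/\gamma}\ge c/\mu$. Otherwise all levels so far are distinct, and summing their durations gives $1+t\le C\ell^{1/\gamma}$. This proves the lower bound. For the upper bound, admissibility gives $\ell^{1/\gamma}\le\delta_3/\mu$. Moreover, either $\ell=\ell_0$ or a stage at level $\ell/2$ has been completed, so $\ell^{1/\gamma}\le C(1+t)$.

We have $z_i(t)\ge\ell/4$. The next stage ends by time $t+C\ell^{1/\gamma}$ and contains a time at which $|e|\ge\delta_2\ell/2$. Together with (3.15), this proves both pointwise assertions.

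If $\mu>0$, all late stages have the same level, which is comparable to $\mu^{-\gamma}$. By (3.11), the mean of $|e|^2$ over each of them is at least $cN^2\ge c\mu^{-1/(s+1)}$. This proves the last assertion. ∎

## 4. Large regressors

With exact communication, (3.2) holds with $v=0$. For $\mu>0$ it then gives exponential consensus for all continuous regressors, bounded or not. With quantization, the worst-case error is proportional to the size of the regressors.

**Theorem 4.1.** *There are $c,C,\mu_0>0$, depending only on the network, such that the following holds for $0<\mu\le\mu_0$ and $\sigma>0$.*

1. *If $M\ge1$, $\Phi_i\in\mathcal R_0(M)$ and Condition 1 holds, then every solution of (2.1) satisfies $\limsup_{t\to\infty}|e(t)|\le C\sigma M/\mu$.*
2. *Let $H:[0,\infty)\to[1,\infty)$ be nondecreasing, with limit $H_\infty\le\infty$. There are continuous regressors with $|\Phi_i(t)|\le H(\max\{t,0\})$, data with $\Omega_i=\mu I_m$, and a solution with $x(0)=0$ and $|\tilde\theta(0)|\le C\sigma$, such that*
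$$\limsup_{t\to\infty}|e(t)|\ge c\sigma H_\infty/\mu.$$

*In particular, the order in (1) is exact, and no unbounded envelope $H$ guarantees a bounded error.*

*Proof.* In (3.3), use $|f|\le CM|\tilde\theta|$ and Young's inequality. This gives $\dot V\le-c\mu V+C\sigma^2M^2/\mu$, which proves (1).

For (2), we keep the setting of Section 3.2. We first show that Lemma 3.3 holds under the hypotheses $z_i(0)\ge C_5N$ and $\mu\le\mu_0$, for a suitable $C_5$, if we only ask for continuous $\varphi_i$ with $|\varphi_i|\le CN^2/z_i(0)$.

Take a solution of (3.1) with $x(0)=0$ and $w=\dot\xi$. Lemma 3.2 applies with $g_i=1$. Define
$$Z_i(t)=\exp(-2\mu t)z_i(0)^2+2\int_0^t\exp(-2\mu(t-t'))\dot W_i(t')\,dt'.$$
Integration by parts and $|W_i|\le CN^2$ give
$$Z_i(t)=\exp(-2\mu t)z_i(0)^2+2W_i(t)+O(\mu N^2).$$
For large $C_5$ and small $\mu_0$, it follows that
$$Z_i\ge z_i(0)^2/4\quad\text{on }[0,\tau],\qquad Z_i(\tau)\ge(1-4\mu)z_i(0)^2+c_0N^2.$$
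The functions $z_i=\sqrt{Z_i}$ and $\varphi_i=-\dot\xi_i/z_i$ satisfy (3.7), which proves the claim.

We now repeat Steps 1 and 2 of the proof of Theorem 2.2 with this charging step. Let $\bar H$ be the value of $H$ at the start of a stage. Call $\ell\ge\ell_0$ admissible if $\mu\ell\le\delta_3\bar H$, and take $\mu_0\le\delta_3/\ell_0$. Choose a multiple $N$ of $n$ with
$$\tfrac12\delta_1\min\{\ell,\sqrt{\bar H\ell}\}\le N\le\delta_1\min\{\ell,\sqrt{\bar H\ell}\}.$$
For small $\delta_1$ and large $\ell_0$, we have $N\ge N_0$ and $\ell\ge C_5N$, and the charging pieces are bounded by $C\delta_1^2\bar H\le\bar H$. The other pieces are bounded by $1$. Also
$$\mu\ell^2\le\delta_3\min\{\ell^2,\bar H\ell\}\le4\delta_3N^2/\delta_1^2,$$
so (3.14) and Step 2 apply unchanged.

An admissible level stays admissible, because $H$ is nondecreasing. We again double the level whenever possible. If $H_\infty=\infty$, the levels tend to infinity. Otherwise they reach a value of at least $\delta_3H_\infty/(2\mu)$. Every stage lasts at least two time units and contains a time at which $|e|\ge\delta_2\ell/2$. This proves (2). ∎

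## 5. Examples

### 5.1. Regressors depending only on the state

For $s>0$, Theorem 2.1 assumes smoothness in time. The following example shows that smoothness in the state cannot replace it in general.

**Corollary 5.1.** *Let $A=\operatorname{diag}(0,1)$, $B=I_2$ and $m=1$, with any graph and gain as in Section 2. There are $c,C,\mu_0>0$, depending only on the network, such that the following holds for $0<\mu\le\mu_0$ and $\sigma>0$. In each case below, there are regressors $\Phi_i(x_i)$, data with $\Omega_i=\mu$, and a solution with $e(0)=0$ and $|\tilde\theta(0)|\le C\sigma$, having the stated properties.*

1. *Given an integer $J\ge1$, the regressors are $C^\infty$, their partial derivatives of orders $0,\dots,J$ are bounded by $1$, and $\limsup_{t\to\infty}|e|\ge c\sigma/\mu$.*
2. *Given a nondecreasing unbounded $\Gamma:[0,\infty)\to[1,\infty)$, the regressors are continuous, $|\Phi_i(x_i)|\le\Gamma(|x_i|)$, and $\limsup_{t\to\infty}|e|=\infty$.*

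*Proof.* Here $P=\operatorname{diag}(1,1+\sqrt2)$. Let $\phi_i(t)$ be regressors constructed above for the scalar pair $(0,1)$. They vanish for $t\le-1$. For $X\ge1$, set
$$F_i(a)=\phi_i(\log(a/X))\quad(a>0),\qquad F_i(a)=0\quad(a\le0),$$
and take $\Phi_i(x_i)=(F_i(x_{i,2}),0)^T$.

The functions $x_{i,2}(t)=X\exp(t)$ solve the second coordinate equations, since they agree for all agents. The first coordinates and the parameter errors then obey the scalar closed loop with regressors $\phi_i(t)$. The stored value is taken at $x_{i,2}=X\exp(-1/2)$.

For (1), use Theorem 2.2 with $s=0$ and $M=1$. Only finitely many levels occur when $\mu>0$, so each derivative of $\phi_i$ is bounded. Thus $|F_i^{(j)}|\le C(j,\mu)X^{-j}$ for $j\ge1$, and it suffices to take $X$ large.

For (2), take $X=1$ and use Theorem 4.1 with $H(t)=\Gamma(\exp(t))$. ∎

### 5.2. Comparison with a local reference model

The lower bounds are a property of the update law in (2.1). To see this, we apply the reference model idea of [MRS], for which we claim no novelty. Keep the same messages and the same $y_i$, and let agent $i$ use
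$$
\begin{aligned}
\dot x_i^{\rm ref}&=Ax_i^{\rm ref}-\alpha By_i,&\varepsilon_i&=x_i-x_i^{\rm ref},\\
u_i&=-\alpha y_i-B^TP\varepsilon_i-\Phi_i\hat\theta_i,\qquad&\dot{\hat\theta}_i&=\Phi_i^TB^TP\varepsilon_i-\Omega_i\tilde\theta_i.
\end{aligned}
$$
For any continuous regressors, the Riccati equation gives
$$\frac d{dt}\big(\varepsilon_i^TP\varepsilon_i+|\tilde\theta_i|^2\big)\le-|\varepsilon_i|^2-2\mu|\tilde\theta_i|^2.$$
If $\mu>0$, then $\varepsilon\to0$ exponentially. Moreover,
$$\dot x^{\rm ref}=\mathcal Ax^{\rm ref}-\mathcal D(\varepsilon+v),$$
and $\mathcal A$ is Hurwitz on the range of $\Pi\otimes I_p$, by the computation leading to (3.2). Hence $\limsup_{t\to\infty}|e|\le C\sigma$, with $C$ depending only on the network.

## 6. Conclusion

For the controller of [ChJ], under Assumption 1 and with fixed data of small level $\mu$, the best constant in the $O(\sigma)$ consensus bound has order $\mu^{-(s+2)/(2s+2)}$ on the class $\mathcal R_s(M)$. Smoothness in time lowers the exponent from $1$ toward $1/2$, but no finite order of smoothness reaches $1/2$. Boundedness of the regressors cannot be dropped.

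These are worst-case statements: the regressors are constructed, and the lower bounds assert the existence of a Krasovskii solution. We have not treated data that are replaced while the controller runs.

## References

[A] B. D. O. Anderson, Adaptive systems, lack of persistency of excitation and bursting phenomena, *Automatica* 21 (1985).

[CDF] F. Ceragioli, C. De Persis and P. Frasca, Discontinuities and hysteresis in quantized average consensus, *Automatica* 47 (2011); arXiv:1001.2620.

[ChJ] W. Choi and P. Jang, Adaptive consensus with exponential decay, arXiv:2506.07203 (2025).

[CJ] G. Chowdhary and E. Johnson, Concurrent learning for convergence in adaptive control without persistency of excitation, *49th IEEE Conference on Decision and Control* (2010), 3674–3679.

[DJ] C. De Persis and B. Jayawardhana, Coordination of passive systems under quantized measurements, *SIAM J. Control Optim.* 50 (2012); arXiv:1108.4216.

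[E] B. Egardt, *Stability of Adaptive Controllers*, Springer, 1979.

[IK] P. A. Ioannou and P. V. Kokotović, Instability analysis and improvement of robustness of adaptive control, *Automatica* 20 (1984).

[L] D. L. Lukes, Global controllability of nonlinear systems, *SIAM J. Control* 10 (1972).

[MRS] J. Mei, W. Ren and Y. Song, A unified framework for adaptive leaderless consensus of uncertain multiagent systems under directed graphs, *IEEE Trans. Automat. Control* 66 (2021), 6179–6186.

[RVAS] C. E. Rohrs, L. Valavani, M. Athans and G. Stein, Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics, *IEEE Trans. Automat. Control* 30 (1985).

[T] K. S. Tsakalis, Bursting scenaria in adaptive algorithms: performance limitations and some remedies, *Kybernetika* 33 (1997), 17–40.

[ZZHW] Z. Zhang, L. Zhang, F. Hao and L. Wang, Leader-following consensus for linear and Lipschitz nonlinear multiagent systems with quantized communication, *IEEE Trans. Cybernetics* 47 (2017), 1970–1982.
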